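\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\begin{frontmatter}

\title{The Duality Gap of Maximum Entropy Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maximum entropy least squares gives the equations of an $m\times n$ system $Ax=b$ the weights of largest entropy that are compatible with a prescribed mean squared error. Iavernaro, Lazzo and Pisani state that, given a smooth branch of stationary points, the optimal entropy is concave in that error and there is no duality gap. We show that this is false, even for a nonsingular branch of global maximizers, and we determine how large the gap can be.

Let $A$ have full column rank and no zero rows, and let $\gamma(A)$ be the supremum of the gap over all right-hand sides and error levels. Every such matrix satisfies $\gamma(A)\ge 1/(2e)-o(1)$ as $m/n^{5/2}\to\infty$. The constant is optimal, since $\gamma(A)\le1/(2e)$ for every model with an intercept. For any $\eta>0$, a gap bounded away from zero is unavoidable as $m/n^{2+\eta}\to\infty$, whereas some matrices have $\gamma(A)\le m/n^2$.

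The worst case over all matrices is $\frac14\log(m/n)+O(1)$, uniformly in $m$ and $n$. We also characterize the limits of the normalized optimal entropy as $m/n\to\infty$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Weighted least squares protects the solution of an overdetermined system $Ax=b$ from gross errors only if the corrupted equations receive small weights. Giordano and Iavernaro \cite{GiIa} proposed to prescribe the weighted mean squared error $E$ and to choose the normalized weights of largest Shannon entropy that achieve it. The method has been applied, among other things, to robust spline fitting \cite{BGIR}. The trade-off between accuracy and use of the data is described by the optimal entropy $V(E)$, whose exponential is the effective number of equations retained.

Iavernaro, Lazzo and Pisani \cite{ILP} recently studied the branch of stationary points that starts at the ordinary least squares solution. Their Proposition~1 states that, if a smooth branch exists, then $V$ is strictly concave and the multiplier $\mu$ of the error constraint is strictly decreasing in $E$. Its proof asserts that $V$ equals the Lagrangian dual bound. Much would follow from this. At fixed $\mu$, maximizing the Lagrangian means minimizing the Welsch loss \cite{HW}, or equivalently a negatively tilted risk \cite{TERM}, so the method would be a reparametrization of a classical M-estimator. However, the proof takes a stationary point to be a global maximizer of the Lagrangian, which is not jointly concave in the weights and the unknowns.

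The purpose of this paper is to find out how much of the statement can be saved. We consider matrices $A\in\RR^{m\times n}$ of full column rank without zero rows, and denote by $\gamma(A)$ the supremum of the duality gap over $b$ and $E$. Our results are the following.
\begin{itemize}
\item \emph{No further assumption on a sufficiently tall matrix restores concavity for all $b$.} Every $A$ satisfies $\gamma(A)\ge1/(2e)-o(1)$ as $m/n^{5/2}\to\infty$ (Theorem~\ref{thm:lower}). If the model has an intercept, or the rows have equal length, then $\gamma(A)\le1/(2e)$ for all $m$ and $n$ (Theorem~\ref{thm:upper}).
\item \emph{The critical exponent is $2$.} For each $\eta>0$, $\gamma(A)$ stays bounded away from zero as $m/n^{2+\eta}\to\infty$, while there are matrices with $\gamma(A)\le m/n^2$ (Theorem~\ref{thm:lower} and Proposition~\ref{prop:cells}).
\item \emph{The worst gap is a quarter of the possible range of $V$}, namely $\frac14\log(m/n)+O(1)$ (Theorem~\ref{thm:worst}). As $m/n\to\infty$, the limits $f$ of the normalized value function are exactly the nondecreasing functions with values in $[0,1]$ for which $f(E)/E$ is nonincreasing (Theorem~\ref{thm:shapes}).
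\item \emph{Regularity of the branch does not restore concavity either.} For every $m\ge12$ there is a system in one unknown whose branch is nonsingular for all $E>0$ up to its starting point, consists of global maximizers, and has a nonmonotone multiplier (Proposition~\ref{prop:branch}).
\end{itemize}

Nonconcave entropies are familiar in statistical mechanics, where they signal the nonequivalence of ensembles \cite{EHT}. In regression, Osama, Zachariah and Stoica \cite{OZS} minimize a weighted risk under an entropy constraint, which is the same trade-off read in the opposite direction. They use strong duality at fixed $x$, where the problem is convex. For the joint problem we know of no earlier valid bound on the gap other than the trivial one, $\log(m/n)$. Three of our ingredients have close precedents. The second-order condition of Section~\ref{sec:upper} is the regression form of the critical temperature criterion of deterministic annealing \cite{RGF}. The passage to a densest set of rows in Section~\ref{sec:lower} is a standard device of extremal combinatorics. The upper bound in Proposition~\ref{prop:cells} follows the Shapley--Folkman approach to separable problems \cite{AE}.

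Section~\ref{sec:form} defines the gap, and Section~\ref{sec:upper} bounds it from above. Section~\ref{sec:lower} constructs an unfavorable right-hand side for every tall matrix. Section~\ref{sec:worst} treats the worst matrices and the limiting shapes of $V$. Two examples are worked out in Section~\ref{sec:examples}, and Section~\ref{sec:concl} lists what remains open.

\section{Mathematical formulation of the duality gap}
\label{sec:form}

Throughout the paper, $A\in\RR^{m\times n}$ has full column rank and nonzero rows $a_i^\top$, and $r_i(x)=a_i^\top x-b_i$. For $w$ in the closed probability simplex $\Delta_m$, put
\[
H(w)=-\sum_{i=1}^m w_i\log w_i,\qquad q(w)=\min_{x\in\RR^n}\sum_{i=1}^m w_ir_i(x)^2 .
\]
The function $q$ is upper semicontinuous, being an infimum of linear functions. Given $\varepsilon>0$, every $w'$ close enough to $w$ satisfies $w'\ge(1-\varepsilon)w$, and hence $q(w')\ge(1-\varepsilon)q(w)$. Thus $q$ is continuous. The value function is
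\begin{equation}\label{eq:V}
V(E)=\max\{H(w): w\in\Delta_m,\ q(w)\le E\},\qquad E\ge0 .
\end{equation}
Remark~\ref{rem:same} shows that it agrees with the value function of \cite{ILP}. Clearly $V$ is nondecreasing, and $V(E)=\log m$ for $E\ge E_{\rm uw}$, where $E_{\rm uw}$ is the value of $q$ at uniform weights. Equal weights on $n$ independent rows give $V(0)\ge\log n$.

For $\mu\ge0$, define
\[
Z(x,\mu)=\sum_{i=1}^m e^{-\mu r_i(x)^2},\qquad w_i(x,\mu)=\frac{e^{-\mu r_i(x)^2}}{Z(x,\mu)} .
\]
Nonnegativity of relative entropy gives the Gibbs inequality
\begin{equation}\label{eq:gibbs}
H(w)-\mu\sum_{i=1}^m w_ir_i(x)^2\le\log Z(x,\mu),
\end{equation}
with equality exactly when $w=w(x,\mu)$. Consequently,
\begin{equation}\label{eq:conj}
\sup_x\log Z(x,\mu)=\max_{w\in\Delta_m}\bigl(H(w)-\mu q(w)\bigr)=\sup_{E'\ge0}\bigl(V(E')-\mu E'\bigr).
\end{equation}
Once the multiplier of the normalization constraint is eliminated, the dual bound of \cite{ILP} reads
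\begin{equation}\label{eq:D}
D(E)=\inf_{\mu\ge0}\Bigl(\mu E+\sup_x\log Z(x,\mu)\Bigr).
\end{equation}
By \eqref{eq:conj}, $D$ is concave, $D\ge V$, and on $(0,\infty)$ it is the least concave majorant of $V$. We set
\[
\gamma(A,b)=\sup_{E>0}\bigl(D(E)-V(E)\bigr),\qquad \gamma(A)=\sup_{b\in\RR^m}\gamma(A,b).
\]
Only the levels $E<E_{\rm uw}$ contribute, and $\gamma(A,b)=0$ if and only if $V$ is concave on $(0,E_{\rm uw}]$.

\begin{remark}
If $x$ maximizes $Z(\cdot,\mu)$ and the weights $w(x,\mu)$ produce the mean squared error $E$, then $V(E)\ge\mu E+\log Z(x,\mu)\ge D(E)$. A level with positive gap is therefore not produced by a global minimizer of the Welsch loss at any scale.
\end{remark}

We call $A$ \emph{balanced} if there is a positive semidefinite matrix $M$ such that $a_i^\top Ma_i=1$ for all $i$. Matrices whose rows have equal length are balanced. So are models with an intercept, by which we mean that $Av=(1,\dots,1)^\top$ for some $v$: take $M=vv^\top$. This covers polynomial and spline fitting, and both examples in \cite{ILP}.

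\section{Upper bounds}
\label{sec:upper}

A maximizer in \eqref{eq:V} need not maximize the Lagrangian, even locally. It does so, however, wherever a concave function touches $V$ from above. This gives a maximum principle.

\begin{lemma}\label{lem:touch}
Let $E_0>0$, and let $\varphi$ be concave and differentiable on $[E_0,\infty)$ with $\varphi'>0$. Suppose that $\bar w$ maximizes $H(w)-\varphi(q(w))$ over $\{w\in\Delta_m:q(w)\ge E_0\}$, and that $\bar E:=q(\bar w)>E_0$. Let $\bar x$ attain $q(\bar w)$, and put $\mu=\varphi'(\bar E)$. Then $\bar w=w(\bar x,\mu)$ and
\begin{equation}\label{eq:second}
\sum_{i=1}^m\bar w_i\bigl(1-2\mu r_i(\bar x)^2\bigr)a_ia_i^\top\succeq0 .
\end{equation}
\end{lemma}

\begin{proof}
Every $w$ near $\bar w$ satisfies $q(w)\ge E_0$. For such $w$ and every $x$, the tangent inequality for $\varphi$ and the maximality of $\bar w$ give
\begin{align*}
H(w)-\mu\sum_iw_ir_i(x)^2&\le H(w)-\mu q(w)\\
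&\le H(w)-\varphi(q(w))+\varphi(\bar E)-\mu\bar E\ \le\ H(\bar w)-\mu\bar E .
\end{align*}
Take $x=\bar x$. The left-hand side is concave in $w$ and has a local maximum at $\bar w$. By \eqref{eq:gibbs}, $\bar w=w(\bar x,\mu)$ and $H(\bar w)-\mu\bar E=\log Z(\bar x,\mu)$. Now take $x$ near $\bar x$ and $w=w(x,\mu)$, to obtain $Z(x,\mu)\le Z(\bar x,\mu)$. The Hessian of $Z(\cdot,\mu)$ at $\bar x$ is therefore negative semidefinite, and it equals $-2\mu Z(\bar x,\mu)$ times the matrix in \eqref{eq:second}.
\end{proof}

The matrix in \eqref{eq:second} is the Schur complement $\widehat S$ of \cite{ILP}. We use it to derive two substitutes for concavity.

\begin{proposition}\label{prop:laws}
For every $b$, the following hold on $(0,\infty)$:
\begin{itemize}
\item[(a)] the function $\bigl(V(E)-\log n+\frac12\bigr)/E$ is nonincreasing;
\item[(b)] if $M\succeq0$ and $1\le a_i^\top Ma_i\le\kappa$ for all $i$, then $V(E)-\frac\kappa2\log E$ is nonincreasing.
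\end{itemize}
\end{proposition}

\begin{proof}
Let $0<E_0<E_1$, and let $w^1$ attain $V(E_1)$. If $q(w^1)\le E_0$, then $V(E_1)=V(E_0)$ and both claims are clear. So assume that $w^1$ belongs to the compact set $K=\{w\in\Delta_m:q(w)\ge E_0\}$.

(a). Fix $c<\log n-\frac12$. Let $\bar w$ maximize $(H-c)/q$ over $K$, with maximum value $\mu\ge(V(E_1)-c)/E_1>0$. Then $\bar w$ also maximizes $H-\mu q$ over $K$, with value $c$.

Suppose that $q(\bar w)>E_0$. Lemma~\ref{lem:touch}, with $\varphi(E)=\mu E$, gives \eqref{eq:second} and $\log Z(\bar x,\mu)=c$. The rows with $2\mu r_i(\bar x)^2\le1$ span $\RR^n$. Otherwise some $v\ne0$ would be orthogonal to them, and since $Av\neq0$ the quadratic form \eqref{eq:second} would be negative at $v$. Hence $Z(\bar x,\mu)\ge ne^{-1/2}>e^c$, a contradiction. Thus $q(\bar w)=E_0$ and $\mu\le(V(E_0)-c)/E_0$. It remains to let $c\uparrow\log n-\frac12$.

(b). Fix $\alpha>\kappa/2$, and let $\bar w$ maximize $H-\alpha\log q$ over $K$. If $\bar E=q(\bar w)>E_0$, then Lemma~\ref{lem:touch} applies with $\mu=\alpha/\bar E$. Multiplying \eqref{eq:second} by $M$ and taking the trace yields $0\le\kappa-2\mu\bar E=\kappa-2\alpha$, which is false. So $q(\bar w)=E_0$, and
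\[
V(E_1)-\alpha\log E_1\le H(w^1)-\alpha\log q(w^1)\le H(\bar w)-\alpha\log E_0\le V(E_0)-\alpha\log E_0 .
\]
Now let $\alpha\downarrow\kappa/2$.
\end{proof}

\begin{remark}\label{rem:same}
In \cite{ILP} the value at $E>0$ is the supremum of $H(w)$ over positive $w\in\Delta_m$ and all $x$ with $\sum_iw_ir_i(x)^2=E$. For positive $w$, this sum takes every value in $[q(w),\infty)$. By continuity of $q$, that supremum lies between $V(E')$, for any $E'<E$, and $V(E)$. Since $V$ is nondecreasing, part (a) makes it continuous on $(0,\infty)$. The two definitions therefore agree.
\end{remark}

\begin{theorem}\label{thm:upper}
Every $A$ satisfies $\gamma(A)\le\frac14\log\frac mn+\frac18$. Under the hypothesis of Proposition~\ref{prop:laws}(b), $\gamma(A)\le\kappa/(2e)$. In particular, every balanced matrix satisfies $\gamma(A)\le1/(2e)$.
\end{theorem}

\begin{proof}
Fix $b$ and $E>0$. Suppose that $C\ge0$ satisfies
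\begin{equation}\label{eq:C}
V(tE)-V(E)\le Ct\qquad\text{for all }t\ge1 .
\end{equation}
The inequality also holds for $0\le t\le1$, by monotonicity. Choosing $\mu=C/E$ in \eqref{eq:D} and using \eqref{eq:conj}, we get $D(E)\le V(E)+C$.

Since $\log t\le t/e$, Proposition~\ref{prop:laws}(b) gives \eqref{eq:C} with $C=\kappa/(2e)$. For general $A$, put $\Lambda=\log\frac mn+\frac12$ and write $V(E)-\log n+\frac12=v\Lambda$, with $0<v\le1$. Proposition~\ref{prop:laws}(a) and the bound $V\le\log m$ give
\[
V(tE)-V(E)\le\Lambda\min\{v(t-1),\,1-v\}\le\Lambda v(1-v)\,t ,
\]
where we use the first entry of the minimum for $t\le1/v$ and the second for $t\ge1/v$. Thus \eqref{eq:C} holds with $C=\Lambda/4$.
\end{proof}

\section{A lower bound for every tall matrix}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
Consider any sequence of matrices $A\in\RR^{m\times n}$ of full column rank without zero rows. The dimension $n$ may be fixed or may vary.
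\begin{itemize}
\item[(a)] If $m/n^{5/2}\to\infty$, then $\liminf\gamma(A)\ge1/(2e)$.
\item[(b)] The same holds if $m/n\to\infty$ and every $n$ rows of $A$ are linearly independent.
\item[(c)] For each $\eta>0$ there is $c_\eta>0$, depending only on $\eta$, such that $m/n^{2+\eta}\to\infty$ implies $\liminf\gamma(A)\ge c_\eta$.
\end{itemize}
If the matrices in (a) or (b) are balanced, then $\gamma(A)\to1/(2e)$.
\end{theorem}

The data will consist of a consistent group of equations and, far from it, a wide band of uniformly scattered observations. Up to a common additive constant, the first group offers entropy $0$ at every level, and the second offers about $\frac12\log E$. At $E=1$, the function $\max\{0,\frac12\log E\}$ lies $1/(2e)$ below its concave majorant. The difficulty is that, for a general matrix, one vector $x$ may fit part of each group and so fill the gap. We proceed in three steps:
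\begin{enumerate}
\item We select a set of rows on which such a compromise is expensive.
\item We split these rows at random between the two groups, and neutralize all other rows.
\item We estimate $D(1)$ from below and $V(1)$ from above.
\end{enumerate}

\subsection{Selection of the rows}

For an index set $I$, let $\rk I$ be the rank of the corresponding rows. Given $p>1$, we say that a nonempty index set $U$ is \emph{$p$-dense} if
\begin{equation}\label{eq:dense}
|F|\le|U|\Bigl(\frac{\rk F}{\rk U}\Bigr)^p+n\qquad\text{for all }F\subseteq U .
\end{equation}
The value of the best compromise will be
\[
\Psi_p=\sup_{0\le s\le1}\ \inf_{0<\nu\le1}\ e^{\nu/2}\Bigl((1-s)^p+\frac{s^p}{\sqrt{e\nu}}\Bigr).
\]

\begin{lemma}\label{lem:psi}
We have $\Psi_{3/2}=1$, and $\Psi_p<e^{1/(2e)}$ for every $p>1$.
\end{lemma}

\begin{proof}
At $s=0$ and at $s=1$ the infimum equals $1$. For $p=3/2$ and $0<s<1$, the choice $\nu=s$ gives
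\[
(1-s)\sqrt{e^s(1-s)}+s\,e^{(s-1)/2}\le(1-s)+s=1 .
\]
For any $p>1$ and $0<s<1$, the choice $\nu=1/e$ gives $e^{1/(2e)}\bigl((1-s)^p+s^p\bigr)<e^{1/(2e)}$. The infimum is upper semicontinuous in $s$, so the supremum is attained and the inequality remains strict.
\end{proof}

\begin{proposition}\label{prop:construction}
Fix $p>1$. If each matrix in a sequence has a $p$-dense set $U$, with $|U|/n\to\infty$, then
\[
\liminf\gamma(A)\ge\frac1{2e}-\log\Psi_p .
\]
\end{proposition}

The next two subsections prove this proposition. We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $U$ maximize $|U|/(\rk U)^p$ among the nonempty index sets, all of which have positive rank. Then $U$ is $p$-dense, and comparison with the set of all rows gives $|U|/n\ge m/n^{1+p}$. By Proposition~\ref{prop:construction} and Lemma~\ref{lem:psi}, the choices $p=3/2$ and $p=1+\eta$ prove (a) and (c). In case (b), an index set of rank less than $n$ has fewer than $n$ elements, so the set of all rows is $3/2$-dense. The last assertion follows from Theorem~\ref{thm:upper}.
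\end{proof}

\subsection{Construction of the right-hand side}

Let $U$ be as in Proposition~\ref{prop:construction}, and write $N=|U|$. Fix a small $\delta\in(0,1)$, and set
\[
\ell=\sqrt{2\pi e}\,\frac{1-\delta}{\delta},\qquad k=\lceil\delta^{-2}\rceil,\qquad g_j=-\frac\ell2+\frac{j\ell}{k}\quad(j=1,\dots,k).
\]
A \emph{flat} is a set of the form $\{i\in U:a_i\in X\}$, where $X$ is a subspace of $\RR^n$.

\begin{lemma}\label{lem:random}
If $N/n$ is sufficiently large in terms of $\delta$, there are a partition $U=C_0\cup C_1$ and values $b_i\in\{g_1,\dots,g_k\}$, $i\in C_1$, such that for every flat $F$, every $x\in\RR^n$ and every $\nu\ge0$,
\begin{gather}
\bigl|\,|F\cap C_0|-\delta|F|\,\bigr|\le\delta^2N,\label{eq:C0}\\
\Bigl|\sum_{i\in F\cap C_1}e^{-\nu r_i(x)^2/2}-\frac{\delta}{\sqrt{2\pi e}}\sum_{i\in F}\int_{-\ell/2}^{\ell/2}e^{-\nu(a_i^\top x-y)^2/2}\,dy\Bigr|\le2\delta^2N .\label{eq:C1}
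\end{gather}
\end{lemma}

\begin{proof}
Draw independent labels $\xi_i$, $i\in U$, equal to $0$ with probability $\delta$ and to each of $1,\dots,k$ with probability $(1-\delta)/k$. Let $C_0=\{i:\xi_i=0\}$, and put $b_i=g_{\xi_i}$ on $C_1=U\setminus C_0$. For $S\subseteq U\times\{0,\dots,k\}$, the count $Y_S=|\{i:(i,\xi_i)\in S\}|$ is a sum of $N$ independent indicators. By Hoeffding's inequality \cite{Hoe}, it differs from its mean by more than $\delta^2N$ with probability at most $2e^{-2\delta^4N}$. We apply this to all sets
\[
F\times\{0\}\qquad\text{and}\qquad S(F,x,t)=\{(i,j):i\in F,\ j\ge1,\ |a_i^\top x-g_j|\le t\},
\]
where $F$ is a flat, $x\in\RR^n$ and $t\ge0$.

A flat is determined by at most $n$ of its elements, so there are at most $\sum_{l\le n}\binom Nl\le(eN/n)^n$ flats. For given $F$, the set $S(F,x,t)$ is determined by the membership of $(x,t)$ in $2Nk$ closed half-spaces of $\RR^{n+1}$. After a slight enlargement of these half-spaces, each such membership pattern occurs on an open cell of their arrangement. The number of cells is at most $\sum_{l\le n+1}\binom{2Nk}{l}\le(2eNk/(n+1))^{n+1}$ \cite[Section 6.1]{Mat}. As $N/n\to\infty$, the total number of sets is thus $e^{o(N)}$. Some choice of labels therefore puts all the counts within $\delta^2N$ of their means. This proves \eqref{eq:C0}.

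For $\nu>0$, integrate the estimate for $S(F,x,t)$ against the probability density $\nu te^{-\nu t^2/2}$ on $t\ge0$. It follows that the first sum in \eqref{eq:C1} is within $\delta^2N$ of
\[
\frac{1-\delta}{k}\sum_{i\in F}\sum_{j=1}^ke^{-\nu(a_i^\top x-g_j)^2/2}.
\]
A unimodal function $f$ with values in $[0,1]$ satisfies $\bigl|\sum_jf(g_j)-\frac k\ell\int_{-\ell/2}^{\ell/2}f\bigr|\le1$, because its total increase and its total decrease are each at most $1$. Since $(1-\delta)/\ell=\delta/\sqrt{2\pi e}$ and $1/k\le\delta^2$, we obtain \eqref{eq:C1}. The case $\nu=0$ follows by continuity.
\end{proof}

To define the remaining entries of $b$, consider the auxiliary system
\begin{equation}\label{eq:aux}
a_i^\top y=a_i^\top z\quad(i\in C_0),\qquad a_i^\top y=0\quad(i\in C_1),\qquad a_i^\top y=\beta_i\quad(i\notin U),
\end{equation}
in the unknown $y$. For each index set $I$, the parameters $(z,\beta)$ for which the equations indexed by $I$ are consistent form a linear subspace. Fix $(z,\beta)$ outside those of these finitely many subspaces that are proper. A subsystem that is consistent for this choice is then consistent for every choice. Its index set $I$ satisfies
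\begin{equation}\label{eq:skew}
|I\setminus U|\le n,\qquad \rk(I\cap C_0)+\rk(I\cap C_1)\le\rk U .
\end{equation}
Indeed, solvability for every $\beta$ forces the rows in $I\setminus U$ to be independent. Moreover, a vector $v$ lying in the spans of both $I\cap C_0$ and $I\cap C_1$ satisfies $v^\top z=v^\top y=0$ for every $z$, so that $v=0$.

We complete the right-hand side by setting
\[
b_i=R\,a_i^\top z\quad(i\in C_0),\qquad b_i=R\beta_i\quad(i\notin U).
\]
Choose $T>0$ with $me^{-\delta T^2/2}\le1$. If the subsystem of \eqref{eq:aux} indexed by $I$ is inconsistent, its smallest residual in the maximum norm is some $\rho_I>0$. Then $\max_{i\in I}|r_i(x)|\ge R\rho_I-\ell/2$ for all $x$. We take $R$ so large that all these lower bounds exceed $T$. As a result, for every $x$, the set $I(x)=\{i:|r_i(x)|\le T\}$ satisfies \eqref{eq:skew}.

\subsection{Estimate of the gap}

\begin{proof}[Proof of Proposition~\ref{prop:construction}]
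We use the vector $b$ just constructed, work at the level $E=1$, and write $\mu=\nu/2$. We may assume that $3n+1\le\delta^2N$.

We first bound $D(1)$. The vector $x=Rz$ solves the equations in $C_0$. By \eqref{eq:C0} with $F=U$,
\[
e^{\nu/2}Z(Rz,\nu/2)\ge e^{1/(2e)}\,\delta N(1-\delta)\qquad\text{for }\nu\ge1/e .
\]
For $0\le\nu\le1/e$ we use $x=0$. By \eqref{eq:C1} with $F=U$,
\[
e^{\nu/2}Z(0,\nu/2)\ge\delta N\bigl(\phi_\ell(\nu)-2\delta e^{1/(2e)}\bigr),\qquad
\phi_\ell(\nu)=\frac1{\sqrt{2\pi e}}\int_{-\ell/2}^{\ell/2}e^{\nu(1-y^2)/2}\,dy .
\]
The function $\phi_\ell$ is convex. As $\delta\to0$, so that $\ell\to\infty$, we have $\phi_\ell(1/e)\to e^{1/(2e)}$ and $\phi_\ell'(1/e)\to\frac{1-e}{2}e^{1/(2e)}<0$. For small $\delta$, the minimum of $\phi_\ell$ on $[0,1/e]$ is therefore attained at $1/e$. Combining the two ranges of $\nu$ gives
\begin{equation}\label{eq:Dlow}
e^{D(1)}\ge\delta N\bigl(e^{1/(2e)}-\varepsilon_\delta\bigr),
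\end{equation}
where $\varepsilon_\delta$ depends only on $\delta$ and tends to zero with it.

We now bound $V(1)$. Let $w$ attain $V(1)$, and let $x$ attain $q(w)$. By \eqref{eq:gibbs}, $e^{V(1)}\le e^{\nu/2}Z(x,\nu/2)$ for every $\nu\ge0$. Let $F_0$ and $F_1$ be the flats spanned by $I(x)\cap C_0$ and $I(x)\cap C_1$, and put $s=\rk F_1/\rk U$. From \eqref{eq:skew} and \eqref{eq:dense},
\[
|F_0|\le N(1-s)^p+n,\qquad |F_1|\le Ns^p+n .
\]
Let $\delta\le\nu\le1$. The indices outside $I(x)$ contribute at most $1$ to $Z(x,\nu/2)$, and those in $I(x)\setminus U$ contribute at most $n$. For the others we use \eqref{eq:C0} and \eqref{eq:C1}, bounding each integral by $\sqrt{2\pi/\nu}$. Since $\delta/\sqrt{e\nu}\le1$, this gives
\[
Z(x,\nu/2)\le1+n+\delta|F_0|+\frac{\delta|F_1|}{\sqrt{e\nu}}+3\delta^2N
\le\delta N\Bigl((1-s)^p+\frac{s^p}{\sqrt{e\nu}}+4\delta\Bigr).
\]
Replacing $\nu\in(0,1]$ by $\max\{\nu,\delta\}$ multiplies the expression in the definition of $\Psi_p$ by at most $e^{\delta/2}$. Hence
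\begin{equation}\label{eq:Vup}
e^{V(1)}\le\delta N\bigl(e^{\delta/2}\Psi_p+4\sqrt e\,\delta\bigr).
\end{equation}
For each small $\delta$, both \eqref{eq:Dlow} and \eqref{eq:Vup} hold from some point of the sequence on. Dividing them, taking logarithms and letting $\delta\to0$ completes the proof.
\end{proof}

\section{Asymptotic analysis of the worst case}
\label{sec:worst}

By Theorem~\ref{thm:upper}, a large gap requires rows of very different lengths. Let $G_{m,n}$ be the matrix of the system
\begin{equation}\label{eq:G}
m^ix_1=b_i\quad(i=1,\dots,m-n+1),\qquad x_2=\dots=x_n=0 .
\end{equation}
Split the first $m-n+1$ equations into nonempty groups of sizes $N_0,\dots,N_J$. Choose levels $t_0,\dots,t_J\ge0$, and put $b_i=m^iRj+\sqrt{t_j}$ for $i$ in group $j$, where $R$ is a large parameter. The geometric growth of the coefficients means that at most one residual in a group can be appreciably reduced.

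\begin{lemma}\label{lem:groups}
Let $m\ge8$ and $\theta=1-4/m$. For these data, $V(t_j)\ge\log(N_j+n-1)$ for all $j$ and $R$. Moreover, for every $E>0$,
\begin{equation}\label{eq:groups}
\limsup_{R\to\infty}V(E)\le\max_{0\le j\le J}\ \inf_{\mu\ge0}\Bigl[\mu E+\log\bigl(n+(N_j-1)e^{-\mu\theta t_j}\bigr)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
For the first claim, take $x=(Rj,0,\dots,0)^\top$ and equal weights on group $j$ together with the last $n-1$ equations.

Now let $x$ be arbitrary, and choose $j$ so that $Rj$ is closest to $x_1$. All residuals in the other groups have modulus at least $R/2-\max_l\sqrt{t_l}$. In group $j$, all but at most one of the equations have $r_i^2\ge\theta t_j$. This is trivial if $t_j=0$. Otherwise $r_i^2=t_j(m^iy-1)^2$ with $y=(x_1-Rj)/\sqrt{t_j}$. We have $(m^iy-1)^2\ge\theta$ unless $2/m<m^iy<2$, and this happens for at most one $i$. Thus, for fixed $\mu_0,\dots,\mu_J>0$, every $x$ admits an index $j$ with
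\[
Z(x,\mu_j)\le n+(N_j-1)e^{-\mu_j\theta t_j}+o(1),
\]
where the error tends to zero as $R\to\infty$, uniformly in $x$. Apply \eqref{eq:gibbs} to an optimal pair $(w,x)$, let $R\to\infty$, and then optimize each $\mu_j$. By continuity, admitting $\mu_j=0$ does not change the infimum.
\end{proof}

\begin{theorem}\label{thm:worst}
For all $m\ge n\ge1$,
\[
\frac14\log\frac{m}{64\,n}\ \le\ \gamma(G_{m,n})\ \le\ \sup_A\gamma(A)\ \le\ \frac14\log\frac mn+\frac18 ,
\]
where the supremum is over $m\times n$ matrices of full column rank without zero rows.
\end{theorem}

\begin{proof}
Only the first inequality remains to be proved, and we may assume that $m\ge64n$. Put $L=\log(m/n)$ and $s=\lceil3\sqrt{mn}\,\rceil$, so that $s\le4\sqrt{mn}\le m/2$. Use two groups, with
\[
N_0=s-n+1,\quad t_0=0,\qquad N_1=m-s,\quad t_1=1 .
\]
Since $D$ is concave and $D\ge V$, Lemma~\ref{lem:groups} gives $D(\frac12)\ge\frac12\log s+\frac12\log(m-s)$. In \eqref{eq:groups} with $E=\frac12$, the term $j=0$ equals $\log s$. For $j=1$ we choose $\mu=L$. As $m\ge64$ implies $e^{4L/m}\le2$, this term is at most $\log\bigl(\sqrt{mn}\,(1+e^{4L/m})\bigr)\le\log s$. Therefore
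\[
\gamma(G_{m,n})\ge\frac12\log\frac{m-s}{s}\ge\frac12\log\frac{m}{8\sqrt{mn}}=\frac14\log\frac m{64\,n}.\qedhere
\]
\end{proof}

The same matrices show that, to leading order, Proposition~\ref{prop:laws}(a) is all that remains of concavity.

\begin{theorem}\label{thm:shapes}
Fix a sequence of sizes with $m/n\to\infty$. A function $f:(0,\infty)\to\RR$ is the pointwise limit of
\[
\frac{V(E)-\log n}{\log(m/n)}
\]
for some systems of these sizes, of full column rank and without zero rows, if and only if $0\le f\le1$, $f$ is nondecreasing, and $f(E)/E$ is nonincreasing.
\end{theorem}

\begin{proof}
Necessity follows from $\log n\le V\le\log m$, the monotonicity of $V$, and Proposition~\ref{prop:laws}(a).

Conversely, let $f$ have these properties, which make it continuous. Let $t_1,t_2,\dots$ enumerate the positive rationals, fix $J$, and put $L=\log(m/n)$. In \eqref{eq:G}, take groups with levels $t_j$ and sizes
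\[
N_j=\Bigl\lceil\frac{ne^{Lf(t_j)}}{4J}\Bigr\rceil\le ne^{Lf(t_j)},\qquad j=1,\dots,J .
\]
Their total size is at most $m/4+J$, which is eventually at most $m-n$. The remaining equations in $x_1$ form group $0$, with $t_0=L$.

Let $E\in\{t_1,\dots,t_J\}$. Lemma~\ref{lem:groups} gives $V(E)\ge\log n+Lf(E)-\log(4J)$. We bound the terms of \eqref{eq:groups} as follows.
\begin{itemize}
\item If $j\ge1$ and $t_j\le E$, the choice $\mu=0$ gives at most $\log(2n)+Lf(E)$, since $f(t_j)\le f(E)$.
\item If $j\ge1$ and $t_j>E$, the choice $\mu=Lf(t_j)/(\theta t_j)$ gives at most $\log(2n)+Lf(E)/\theta$, since $f(t_j)/t_j\le f(E)/E$.
\item If $j=0$, the choice $\mu=1/\theta$ gives at most $\log(2n)+E/\theta$.
\end{itemize}
With $R$ large enough for each size, the normalized value functions therefore converge to $f$ at $t_1,\dots,t_J$. Letting $J$ grow sufficiently slowly along the sequence gives convergence at all positive rationals. The functions are monotone and $f$ is continuous, so they converge everywhere.
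\end{proof}

For instance, $f(E)=\min\{1,(1+E^2)/2\}$ is such a limit, and it is strictly convex on the whole interval where it is less than $1$.

\section{Illustrations}
\label{sec:examples}

Both examples below are treated analytically. The first shows that the hypothesis of a smooth branch does not imply concavity. The second shows that the exponent $2$ in Theorem~\ref{thm:lower}(c) cannot be lowered.

\subsection{Example 1}

In the constructions above, the optimal fit jumps between distant groups of data. One might hope that $V$ is concave when there is no jump. Let $N=m-1$, and consider the system in one unknown
\begin{equation}\label{eq:ex}
x=0\quad(N\text{ times}),\qquad \frac N2\,x=\frac N2 .
\end{equation}
The stationarity system of \cite{ILP}, in the unknowns $(\lambda,\mu,w,x)$, is
\begin{equation}\label{eq:stat}
\sum_iw_i=1,\qquad\sum_iw_ir_i^2=E,\qquad\log w_i+1+\lambda+\mu r_i^2=0,\qquad\sum_iw_ir_ia_i=0 .
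\end{equation}
Here $\sum_iw_ia_i^2\ge1$ for all weights when $N\ge2$, so the coercivity condition in Assumption~1 of \cite{ILP} holds.

\begin{proposition}\label{prop:branch}
Let $m\ge12$. For the system \eqref{eq:ex}:
\begin{itemize}
\item[(a)] the branch of \eqref{eq:stat} that starts at the ordinary least squares solution exists on $(0,E_{\rm uw}]$, has a nonsingular Jacobian throughout, and satisfies $x\to0$ as $E\to0$;
\item[(b)] at each level, its weights are the unique maximizer in \eqref{eq:V};
\item[(c)] $V$ is strictly convex on a subinterval of $(0,E_{\rm uw})$, and $\mu$ is not monotone;
\item[(d)] there are levels $E_1<E_2$ with $\mu(E_2)/\mu(E_1)\ge c\,m^2/\log m$, for an absolute constant $c>0$.
\end{itemize}
\end{proposition}

\begin{proof}
For $t>0$, give weight $t/(N+t)$ to the last equation and $1/(N+t)$ to each of the others. The weighted least squares solution is $x=Nt/(Nt+4)$, with residuals $r_1=\dots=r_N=x$ and $r_m=-2N/(Nt+4)$. The error $E(t)$ and the entropy $h(t)$ satisfy
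\[
\frac1{E(t)}=1+\frac4{N^2}+\frac1N\Bigl(t+\frac4t\Bigr),\qquad
h(t)=\log(N+t)-\frac{t\log t}{N+t},\qquad h'(t)=-\frac{N\log t}{(N+t)^2}.
\]
In particular, $E(\cdot)$ maps $(0,1]$ onto $(0,E_{\rm uw}]$ with positive derivative.

(a). For $0<t\le1$ we have $r_m^2-r_1^2=N^2(4-t^2)/(Nt+4)^2>0$. So \eqref{eq:stat} holds, for a suitable $\lambda$, with
\begin{equation}\label{eq:mu}
\mu(t)=\frac{\log(1/t)}{r_m^2-r_1^2}=\frac{(t+4/N)^2\,\log(1/t)}{4-t^2}=\frac{h'(t)}{E'(t)} .
\end{equation}
A vector $(\dot\lambda,\dot\mu,\dot w,\dot x)$ in the kernel of the Jacobian satisfies
\begin{gather*}
\sum_i\dot w_i=0,\qquad\sum_ir_i^2\dot w_i=0,\\
\frac{\dot w_i}{w_i}+\dot\lambda+r_i^2\dot\mu+2\mu r_ia_i\dot x=0,\qquad
\sum_ir_ia_i\dot w_i+\dot x\sum_iw_ia_i^2=0 .
\end{gather*}
The third equation gives $\dot w_1=\dots=\dot w_N$. Since $r_m^2\ne r_1^2$, the first two then give $\dot w=0$. The fourth gives $\dot x=0$, and the third gives $\dot\lambda=\dot\mu=0$. The curve is thus a nonsingular branch. It has uniform weights at $t=1$, and $x\to0$ as $t\to0$.

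(b). The value $q(w)$ depends only on $w_m$, so a maximizer has equal weights on the first $N$ equations. It therefore corresponds to a parameter $t'\in[0,\infty]$. For $0<t\le1$, the constraint $E(t')\le E(t)$ means that $t'\le t$ or $t'\ge4/t$. On the first range, $h$ has its unique maximum at $t$. On the second,
\[
h(t')\le h(4)\le\log N+\frac4N-\frac{4\log4}{N+4}<\log N<h(t),
\]
because $(N+4)/N\le15/11<\log4$.

(c). By (b) and \eqref{eq:mu}, $V'(E(t))=\mu(t)$ for $0<t<1$. Since $4/N\le4/11<1/e$, at $t=1/e$ we have
\[
\frac{\mu'(t)}{\mu(t)}=\frac2{t+4/N}+\frac{2t}{4-t^2}-\frac1{t\log(1/t)}>e+0-e=0 .
\]
Hence $V''>0$ near $E(1/e)$. As $\mu(1)=0<\mu(1/e)$, the multiplier is not monotone.

(d). It suffices to compare $\mu(1/2)>(\log2)/15$ with $\mu(1/N)=25\log N/(4N^2-1)$.
\end{proof}

Items 1 and 3 of \cite[Proposition 1]{ILP} thus fail for a system with a single outlier, which the method correctly rejects.

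\subsection{Example 2}

Let $A$ be the one-way layout: every row is a coordinate vector, and each of the $n$ coordinate vectors occurs $\lfloor m/n\rfloor$ or $\lceil m/n\rceil$ times. This is the matrix of a piecewise constant fit with $n$ pieces.

\begin{proposition}\label{prop:cells}
The one-way layout satisfies $\gamma(A)\le m/n^2$. If $m/n^2\to\infty$, then $\gamma(A)\to1/(2e)$.
\end{proposition}

\begin{proof}
Fix $b$ and $0<E<E_{\rm uw}$. By \eqref{eq:conj}, $D(E)$ is the infimum over $\mu\ge0$ of the convex function $\max_w\bigl(H(w)+\mu(E-q(w))\bigr)$. By Danskin's theorem \cite{Dan}, its right and left derivatives are the largest and smallest values of $E-q(w)$ over the maximizers $w$. The derivative at $0$ is $E-E_{\rm uw}<0$, and the function tends to infinity with $\mu$. So it has a minimum at some $\mu>0$, at which there are maximizers with $q(w^0)\le E\le q(w^1)$. By \eqref{eq:gibbs} and \eqref{eq:conj}, their least squares solutions $x^0,x^1$ maximize $Z(\cdot,\mu)$, and $w^j=w(x^j,\mu)$. The maximum value $Z^*$ is at least $n$.

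The function $Z(\cdot,\mu)$ is a sum of functions of one coordinate each. If we pass from $x^0$ to $x^1$ by changing one coordinate at a time, every intermediate vector $x$ therefore has $Z(x,\mu)=Z^*$. Its mean squared error $E_x$ under the weights $w(x,\mu)$ is given by
\[
\mu E_x=\frac1{Z^*}\sum_i\mu r_i(x)^2e^{-\mu r_i(x)^2}.
\]
Each summand lies in $[0,1/e]$, and one step changes at most $\lceil m/n\rceil$ summands. Some intermediate vector thus satisfies $0\le\mu(E-E_x)\le\lceil m/n\rceil/(en)\le m/n^2$. For this vector,
\[
V(E)\ge H(w(x,\mu))=\log Z^*+\mu E_x\ge D(E)-\frac m{n^2}.
\]

For the second claim, the indices of the rows equal to one coordinate vector form a $3/2$-dense set of size at least $\lfloor m/n\rfloor$. Since $A$ is balanced, Proposition~\ref{prop:construction}, Lemma~\ref{lem:psi} and Theorem~\ref{thm:upper} give the limit.
\end{proof}

\section{Conclusions}
\label{sec:concl}

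The value function of maximum entropy least squares need not be concave, and prescribing the error is not equivalent to prescribing the multiplier. For balanced matrices, which include all models with an intercept, the dual problem overestimates the effective number of retained equations by a factor of at most $e^{1/(2e)}\approx1.202$. Each of these matrices approaches that factor, for suitable data, as $m/n^{5/2}\to\infty$. Over all matrices of full column rank without zero rows, the worst factor is of order $(m/n)^{1/4}$.

Three questions remain open. We do not know whether the exponent $5/2$ is needed to force the full constant $1/(2e)$ for every matrix; the right exponent lies between $2$ and $5/2$. We have not determined the additive constant in Theorem~\ref{thm:worst}. Finally, we have not shown that the extremal gaps can occur on a smooth branch of global maximizers, for which Proposition~\ref{prop:branch} establishes only a positive gap.

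\end{document}
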